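# The Worst-Case Rate of Convergence of Conjugate Gradients for Given Bounds on the Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Summary.** For every $j$ let a lower bound on the $j$-th smallest and an upper bound on the $j$-th largest eigenvalue of a symmetric positive definite matrix be given, all lower bounds lying below all upper bounds. We determine exactly the largest relative error that Conjugate Gradients can have after $k$ steps under these conditions, in the energy norm and in exact arithmetic. The classical Chebyshev bound is the case of constant bounds. It follows that the worst-case convergence factor decreases at every step, and that a scalar recursion gives the worst-case number of steps, for any accuracy, to within absolute constant factors.

*Subject Classifications:* AMS (MOS): 65F10, 41A50; CR: G.1.3.

## 1. Introduction and Outline

This paper concerns the Conjugate Gradients (CG) method for $Ax=b$, with $A$ symmetric and positive definite. If bounds are known for the extreme eigenvalues of $A$, as many as one likes, what is the best error bound that follows from them? Arithmetic is exact throughout.

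When only the two outermost eigenvalues are bounded, the answer is the Chebyshev bound. That bound is usually pessimistic, because CG speeds up as it proceeds. Van der Sluis and van der Vorst [12] explained why. Once some extreme Ritz values are moderately accurate, CG is nearly as fast as a process from which the corresponding eigenvalues have been removed, so that a reduced condition number takes over. They also found that the quotients of successive errors tend to fall, though erratically, and they bounded the delay caused by almost double eigenvalues.

Several a priori estimates use more than two eigenvalues. Jennings [8] and Axelsson and Lindskog [2] annihilate some outlying eigenvalues and treat the rest as an interval. Winther [13] treats compact perturbations of the identity, and Kelner et al. [9] treat separated clusters. Beckermann and Kuijlaars [4] obtain an asymptotic rate for sequences of matrices with a limiting eigenvalue distribution. Beckermann and Helart [3] turn this into an inequality for one matrix, for a class of distributions. For a completely known spectrum Greenbaum [7] expresses the worst case through a subset of the eigenvalues.

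The minimax principle, however, usually provides only one-sided bounds on the eigenvalues. To our knowledge, the best estimate for general data of this kind has not been determined, nor has the number of steps up to a constant factor. The wider problem of relating cost to eigenvalue distribution is posed in [1, §2.4].

For the class of matrices obeying such bounds (cf. 2.1) we shall:

- give the exact worst-case error after $k$ steps, as the maximum of explicit integrals, each of which is itself an error bound;
- prove that the worst-case convergence factors decrease at every step, so that the convergence of the class is superlinear without any irregularities;
- determine the worst-case number of steps, within absolute constant factors, from a scalar recursion;
- show that the best bound based on a single interval can overestimate this number by an unbounded factor.

Two of our tools are classical. The measure in 2.3 comes from the theory of Chebyshev and residual polynomials, where it is compared with harmonic measure (cf. [5, 6]). The products in 2.4 are exponential representations in the sense of Markov and Krein [10]. What is new is to use these products in place of harmonic measure, and to show that nothing is then lost.

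## 2. Definitions and Basic Properties

### 2.1. The Class of Problems

Let sequences be given with

$$0<\alpha_1\le\alpha_2\le\dots,\qquad \beta_1\ge\beta_2\ge\dots,\qquad \alpha_i<\beta_j\ \text{ for all } i,j. \tag{2.1}$$

A symmetric matrix is *admissible* if, for every $j$ up to its order, its $j$-th smallest eigenvalue is at least $\alpha_j$ and its $j$-th largest eigenvalue is at most $\beta_j$. If only finitely many bounds are known, the last ones are repeated. The numbers $c_j=\beta_j/\alpha_j$ are the *effective condition numbers*. We put

$$N^-(s)=\#\{j:\alpha_j<s\},\qquad N^+(s)=\#\{j:\beta_j>s\}, \tag{2.2}$$

where infinite values are allowed.

With $\|u\|_A=(Au,u)^{1/2}$, the CG iterate $x_k$ satisfies

$$\|x-x_k\|_A=\min\{\|q(A)(x-x_0)\|_A:\ \deg q\le k,\ q(0)=1\}. \tag{2.3}$$

We define $W_k$ and $D_k\ge 0$ by

$$W_k=\sup\frac{\|x-x_k\|_A}{\|x-x_0\|_A}=\frac1{\cosh D_k}, \tag{2.4}$$

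the supremum being over all admissible $A$ and all $x_0\ne x$. Thus $D_0=0$. We also write

$$\gamma(c)=\log\frac{\sqrt c+1}{\sqrt c-1}.$$

In this notation the Chebyshev bound reads $D_k\ge k\gamma(c_1)$.

### 2.2. References

Let $k\ge1$. A *reference* is a sequence $0<t_1<\dots<t_{k+1}$. Let $\ell_j$ be its Lagrange polynomials, and $P$ the polynomial of degree $k$ with $P(t_j)=(-1)^{j-1}$. Since $\ell_j(0)$ has the sign $(-1)^{j-1}$,

$$P(0)=\sum_j|\ell_j(0)|=\sum_j\prod_{i\ne j}|1-t_j/t_i|^{-1}>1. \tag{2.5}$$

Let $T_k$ be the set of references with $\alpha_j\le t_j\le\beta_{k+2-j}$ for all $j$. It is not empty, by (2.1). The following property is essentially in [7].

**Property 2.6.** *We have $\cosh D_k=\min_{t\in T_k}P(0)$.*

*Proof.* The minimum is attained, since $P(0)\to\infty$ when two nodes approach each other.

Let $A$ be admissible. If it has at most $k$ distinct eigenvalues, then $x_k=x$. Otherwise, by the alternation theorem, the polynomial $q$ as in (2.3) with least maximum on the spectrum is $P/P(0)$, for a reference consisting of eigenvalues. That maximum is $1/P(0)$, and the reference belongs to $T_k$. Hence $W_k\le1/\min P(0)$.

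Conversely, let $t\in T_k$. The matrix $A=\operatorname{diag}(t_j)$ is admissible. Give $x-x_0$ the components $(|\ell_j(0)|/t_j)^{1/2}$, so that $\|x-x_0\|_A^2=P(0)$. For every $q$ in (2.3),

$$1=\Big(\sum_j\ell_j(0)q(t_j)\Big)^2\le P(0)\,\|q(A)(x-x_0)\|_A^2 .$$

Hence $W_k\ge1/P(0)$. □

The same worst case occurs for every fixed order greater than $k$. One only has to append copies of a number in $[\sup\alpha_j,\inf\beta_j]$ to the diagonal.

### 2.3. The Bands of a Reference

The polynomial $P$ has one zero in each interval $(t_j,t_{j+1})$. Between two consecutive zeros, $|P|$ rises to a single maximum, which is at least 1, and then falls. Therefore $\{s:|P(s)|\le1\}$ is the union of $k$ *bands* $I_j\subset[t_j,t_{j+1}]$, each mapped monotonically onto $[-1,1]$.

Let $J_j$ be the open interval between $I_{j-1}$ and $I_j$, with $J_1=(0,t_1)$ and $J_{k+1}=(t_{k+1},\infty)$. Then $J_j$ is empty if $P'(t_j)=0$. Otherwise $t_j$ is its right endpoint if $|P|'(t_j)<0$, and its left endpoint if $|P|'(t_j)>0$.

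Let $s_j(\theta)\in I_j$ solve $P(s)=\cos\theta$. Let $\nu$ be the sum of the distributions of $s_1(\theta),\dots,s_k(\theta)$, with $\theta$ uniform on $(0,\pi)$. Thus $\nu$ has mass 1 on each band. Put

$$v(s)=\operatorname{arcosh}\max(1,|P(s)|),\qquad n(s)=\nu((0,s)).$$

We have $\prod_j|1-s/s_j(\theta)|=|P(s)-\cos\theta|/(P(0)-\cos\theta)$. For real $y$, the mean of $\log|y-\cos\theta|$ is $\operatorname{arcosh}\max(1,|y|)-\log2$. Taking logarithms and means therefore gives

$$v(s)=v(0)+\int\log|1-s/\sigma|\,d\nu(\sigma). \tag{2.7}$$

If $t\in T_k$, then $I_j\subset[\alpha_j,\beta_{k+1-j}]$, and consequently

$$k-N^+(s)\le n(s)\le N^-(s). \tag{2.8}$$

### 2.4. Patterns and a Basic Identity

A *pattern* is a step function $\xi$ on $(0,\infty)$ with values in $\{0,\frac12,1\}$, equal to 0 near 0 and to 1 near $\infty$. It has finitely many jumps, each of size $\pm\frac12$. We write

$$G^-=\{\xi=0\},\qquad S=\{\xi=\tfrac12\},\qquad G^+=\{\xi=1\}.$$

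Thus $S$ is a finite union of intervals, and each gap of $S$ is assigned to either the lower or the upper end of the spectrum. If $\delta_e$ denotes the jump at the point $e$, we define

$$\Phi(z)=\prod_e(1-z/e)^{-\delta_e}, \tag{2.9}$$

with principal branches in the upper half-plane. On the real axis we use boundary values from above.

**Property 2.10.** *For every reference and every pattern,*

$$v(0)=\frac1\pi\int_S v|\Phi|\,\frac{ds}s+\int_{G^+}n|\Phi|\,\frac{ds}s-\int_{G^-}n|\Phi|\,\frac{ds}s. \tag{2.11}$$

*Proof.* The argument of $\Phi(s)$ is $\pi\xi(s)$. So $\Phi$ is positive on $G^-$ and on the negative axis, negative on $G^+$, and equal to $i|\Phi|$ on $S$. Its singularities are of order $\frac12$, and $\Phi(z)=O(1/z)$ at infinity. Cauchy's formula gives

$$\Phi(z)=\int_S\frac{s}{s-z}\,d\psi(s),\qquad d\psi(s)=\frac{|\Phi(s)|}{\pi s}\,ds.$$

Since $\Phi(0)=1$, the measure $\psi$ has mass 1.

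The function $\int\log(1-s/z)\,d\psi(s)$ vanishes at infinity and has derivative $-\Phi(z)/z$. Letting $z$ tend to $\sigma>0$ and taking real parts, we obtain

$$\int\log|1-s/\sigma|\,d\psi(s)=\int_\sigma^\infty\operatorname{Re}\Phi(s)\,\frac{ds}s.$$

Now integrate (2.7) against $\psi$ and change the order of integration:

$$\int v\,d\psi=v(0)+\int_0^\infty n(s)\operatorname{Re}\Phi(s)\,\frac{ds}s.$$

This is (2.11). □

## 3. Results

### 3.1. Main Theorem

For a pattern $\xi$ we define

$$B_k(\xi)=\int_{G^+}\big(k-N^+(s)\big)|\Phi(s)|\,\frac{ds}s-\int_{G^-}N^-(s)|\Phi(s)|\,\frac{ds}s, \tag{3.1}$$

where the value $-\infty$ is allowed. This is an affine function of $k$, with slope

$$R=\int_{G^+}|\Phi(s)|\,\frac{ds}s.$$

**Theorem 3.2.** *For all bounds satisfying (2.1) and all $k\ge1$, the worst-case error of CG is*

$$W_k=\frac1{\cosh\big(\max_\xi B_k(\xi)\big)}. \tag{3.3}$$

*The maximum is attained by a pattern for which $S$ consists of at most $k$ intervals.*

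*Proof.* Let $t\in T_k$, and let $\xi$ be any pattern. The first term in (2.11) is non-negative, and (2.8) bounds the other two. Hence $v(0)\ge B_k(\xi)$. By Property 2.6, $D_k$ is the least value of $v(0)$ on $T_k$. So $D_k\ge B_k(\xi)$.

Now let $t$ minimize $P(0)$ on $T_k$. Differentiating the conditions $P(t_i)=(-1)^{i-1}$ with respect to $t_j$ gives $\partial P/\partial t_j=-P'(t_j)\ell_j$. Therefore

$$\frac{\partial P(0)}{\partial t_j}=-|\ell_j(0)|\;|P|'(t_j).$$

Each node can be moved separately within its bounds. So every non-empty $J_j$ is of one of the following two types.

(a) $|P|'(t_j)<0$. Then $t_j=\alpha_j$, and this is the right endpoint of $J_j$. For $s\in J_j$ we have $s<\alpha_j$, and also $s>t_{j-1}\ge\alpha_{j-1}$ if $j>1$. Hence $N^-(s)=j-1=n(s)$.

(b) $|P|'(t_j)>0$. Then $t_j=\beta_{k+2-j}$, and this is the left endpoint of $J_j$. For $s\in J_j$ we have $s>\beta_{k+2-j}$, and also $s<t_{j+1}\le\beta_{k+1-j}$ if $j\le k$. Hence $N^+(s)=k+1-j=k-n(s)$.

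The interval $J_1$ is of type (a), and $J_{k+1}$ is of type (b). Let $\xi$ be $\frac12$ on the bands, 0 on the intervals of type (a), and 1 on those of type (b). This is a pattern, and $v=0$ on $S$. So (2.11) becomes $v(0)=B_k(\xi)$. □

*Note.* The first half of the proof applies to any single positive definite matrix, with $N^\mp(s)$ the numbers of its distinct eigenvalues below and above $s$. Whenever $B_k(\xi)\ge0$, it gives

$$\|x-x_k\|_A\le\|x-x_0\|_A/\cosh B_k(\xi).$$

That half uses only the inequalities (2.8), which are linear in $\nu$. The second half shows that the nonlinear requirement that $\nu$ come from a polynomial costs nothing. This is why (3.3) is exact for every $k$.

### 3.2. Consequences

**Corollary 3.4.** *The differences $D_{k+1}-D_k$ are non-decreasing, and the worst-case convergence factors $W_{k+1}/W_k$ are strictly decreasing.*

*Proof.* Let $\xi$ be optimal for step $k\ge1$. Then $D_{k\pm1}\ge B_{k\pm1}(\xi)=D_k\pm R$. This also holds for $D_0=0$, since $B_0(\xi)\le0$. Thus $D_k$ is convex and strictly increasing in $k$. Finally, $-\log W_k=\log\cosh D_k$, and $\log\cosh$ is strictly convex and increasing on $[0,\infty)$. □

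The next consequence concerns almost multiple eigenvalues (cf. [12, §6.7]). It allows every eigenvalue to be split into $p$ eigenvalues obeying the same bounds, however close together they are.

**Corollary 3.5.** *Let $D^{(p)}_k$ belong to the sequences obtained by repeating each $\alpha_j$ and each $\beta_j$ $p$ times. Then $D^{(p)}_{pk}=pD_k$. In particular, the worst-case number of steps grows by at most the factor $p$.*

*Proof.* In (3.1), $k$, $N^-$ and $N^+$ are all multiplied by $p$. □

The optimal pattern can be found by solving a convex program.

**Property 3.6.** *$P(0)$ is a convex function of $(\log t_1,\dots,\log t_{k+1})$ on $T_k$, and its minimizer is unique.*

*Proof.* The function $-\log|1-e^y|$ is strictly convex on each half-line. So every term in (2.5) is convex, and strictly so except in the direction $(1,\dots,1)$. That direction is excluded because every minimizer has $t_1=\alpha_1$, by (a). □

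## 4. Discussion

### 4.1. One Interval

If $S=[\alpha,\beta]$, then $|\Phi(s)|=\sqrt{\alpha\beta}\,|(s-\alpha)(s-\beta)|^{-1/2}$. We record that

$$\int_\beta^\infty|\Phi|\,\frac{ds}s=\int_0^\alpha\frac{ds}{\sqrt{(\alpha-s)(\beta-s)}}=\gamma(\beta/\alpha). \tag{4.1}$$

The substitution $s\mapsto1/s$ in (3.1) gives

$$B_k=k\gamma(\beta/\alpha)-\Gamma,\qquad \Gamma=\sum_{\alpha_j<\alpha}g(\alpha_j)+\sum_{\beta_j>\beta}g(\beta_j), \tag{4.2}$$

where

$$g(\lambda)=\operatorname{arcosh}\left|\frac{2\alpha\beta/\lambda-\alpha-\beta}{\beta-\alpha}\right|.$$

This is an estimate of the kind found in [2, 3, 8]. A large outlier costs less than one step, since $g(\lambda)<\gamma(\beta/\alpha)$ for $\lambda>\beta$. The cost of a small outlier grows like $\log(1/\lambda)$.

### 4.2. The Reduced Condition Number

Choose $\alpha=\alpha_{l+1}$ and $\beta=\beta_{r+1}$, and put $c=\beta/\alpha$. Corollary 3.4 gives $W_{k+1}/W_k\le W_k^{1/k}$. Hence, by (4.2),

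$$\frac{W_{k+1}}{W_k}\le(2e^\Gamma)^{1/k}\,\frac{\sqrt c-1}{\sqrt c+1}\qquad(k\ge1). \tag{4.3}$$

This is an a priori counterpart of the result of [12]. Once $k$ is large enough, every single step of the worst-case curve is nearly as good as if $l$ small and $r$ large eigenvalues were absent.

Let $c_\infty=\lim c_j$. If $c_\infty>1$, the Chebyshev extrema in $[\sup\alpha_j,\inf\beta_j]$ belong to $T_k$, so $D_k\le k\gamma(c_\infty)$. Together with (4.3), this shows that in all cases the convergence factors decrease to $(\sqrt{c_\infty}-1)/(\sqrt{c_\infty}+1)$.

### 4.3. The Onset of Faster Convergence

For constant bounds the unique minimizer in Property 3.6 consists of the Chebyshev extrema

$$\alpha_1+(\beta_1-\alpha_1)\sin^2\frac{(j-1)\pi}{2k},\qquad j=1,\dots,k+1.$$

For general bounds the Chebyshev estimate is therefore sharp precisely when this reference belongs to $T_k$.

For instance, take the values $\alpha_1=0.03420$, $\alpha_j=0.08179$ $(j\ge2)$ and $\beta_j=1.20455$ from the model problem of [12]. The Chebyshev estimate is then sharp for $k\le7$ and for no larger $k$.

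### 4.4. Scope

The worst matrix depends on $k$, and Corollary 3.4 is a statement about the class. It fails for a fixed spectrum. For $\{1,1+\delta,2,2+\delta\}$, formula (2.5) shows that the worst errors after one, two and three steps have orders $1$, $\delta$ and $\delta$ as $\delta\to0$. Gaps in the interior of a particular spectrum, or a favourable right-hand side, can make CG much faster than $W_k$.

The proof of Property 2.6 does not depend on the choice of the energy norm. Hence $W_k$ is also the worst-case reduction of the residual norm in the minimal residual method. Similarly, suppose that the bounds refer to the differences $\lambda_{j+1}-\lambda_1$ of the eigenvalues. Then $W_k$ is the worst-case reduction of the tangent of the angle between the first eigenvector and the Krylov subspace (cf. [11]).

## 5. The Number of Steps

### 5.1. Statement

For $0<\varepsilon<1$ let $k_\varepsilon$ be the least $k$ with $W_k\le\varepsilon$. Put $\rho_j=\sqrt{\alpha_{j+1}/\alpha_j}$ and

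$$M_1=\operatorname{arcosh}\frac1\varepsilon,\qquad M_{j+1}=\min_{1\le u\le\rho_j}\Big(uM_j+j\log\frac{\rho_j}u\Big). \tag{5.1}$$

The minimum is attained at the point of $[1,\rho_j]$ nearest to $j/M_j$. The $M_j$ are bounded, since $M_j\le M_1\sqrt{\alpha_j/\alpha_1}$.

**Theorem 5.2.** *Assume (2.1), and let $K$ be the least $j$ with $j\gamma(c_j)\ge M_j$. Then*

$$\tfrac12K\le k_\varepsilon\le30K.$$

Thus the Chebyshev rule remains correct up to absolute constants, if it is applied with the $j$-th effective condition number and with $M_j$ in place of $\operatorname{arcosh}(1/\varepsilon)$.

The two terms in (5.1) have a simple meaning. A stretch of the axis can be treated as filled with eigenvalues, which multiplies $M$ by $u$. Or it can be crossed by annihilating the $j$ eigenvalues that may lie there, which adds a logarithm. A bound with one interval switches between these treatments once, whereas (5.1) may switch at every $j$.

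### 5.2. Two Estimates

We must estimate $\Phi$ without losing a constant factor for each interval of $S$, since such factors would accumulate.

**Property 5.3.** *Let $H$ be a finite union of disjoint intervals $(c,d)$ with $0<c<d<\infty$. Put*

$$\Theta(z)=\prod_{(c,d)}\Big(\frac{1-z/c}{1-z/d}\Big)^{1/2},\qquad h(s)=\frac12\int_{H\cap(0,s)}\frac{dt}t.$$

*Then*

$$\frac13\int_He^{h}s^{-3/2}\,ds\le\int_H|\Theta|\,s^{-3/2}\,ds\le\frac\pi2\int_He^{h}s^{-3/2}\,ds.$$

*Proof.* We have $\Theta=-i|\Theta|$ on $H$, and $\Theta$ is positive on the rest of the real axis. By Cauchy's theorem, $(\Theta(z)-1)z^{-3/2}$ has integral zero along the real axis. Taking imaginary parts gives

$$\int_H|\Theta|\,s^{-3/2}\,ds=\int_0^\infty\big(e^{\tilde h(y)}-1\big)y^{-3/2}\,dy,$$

where

$$\tilde h(y)=\log\Theta(-y)=\frac12\int_H\frac y{t+y}\,\frac{dt}t=\int_0^\infty\frac{h(yu)}{(1+u)^2}\,du.$$

Integration by parts gives

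$$\int_He^hs^{-3/2}\,ds=\int_0^\infty\big(e^{h(y)}-1\big)y^{-3/2}\,dy.$$

The upper estimate follows from Jensen's inequality and $\int_0^\infty\sqrt u\,(1+u)^{-2}du=\pi/2$.

For the lower estimate, note that $\tilde h\ge h/2$ and $\tilde h\ge h-\frac12\log2$. Using the first inequality where $e^h\le4$, and the second elsewhere, we get $e^{\tilde h}-1\ge(e^h-1)/3$. □

**Property 5.4.** *Let $\xi$ be a pattern with $G^+=(\beta,\infty)$ and $G^-\subset(0,a)$, where $a<\beta$. Put*

$$X=S\cap(0,a),\qquad w(s)=\exp\Big(-\frac12\int_{X\cap(0,s)}\frac{dt}t\Big).$$

*Then $R\le w(a)\gamma(\beta/a)$. If $X\subset(0,\beta/2]$, then also $R\ge w(a)\gamma(\beta/a)/\sqrt2$. Moreover, for every $\sigma>0$,*

$$\int_{G^-\cap(\sigma,a)}|\Phi|\,\frac{ds}s\ge\frac13\int_{G^-\cap(\sigma,a)}w\,\frac{ds}s, \tag{5.5}$$

$$\int_{G^-\cap(\sigma,\beta/2)}|\Phi|\,\frac{ds}s\le\pi\int_{G^-\cap(\sigma/2,a)}w\,\frac{ds}s. \tag{5.6}$$

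*Proof.* For $s>d$, an interval $(c,d)$ of $X$ contributes to $|\Phi(s)|$ the factor

$$\Big|\frac{1-s/d}{1-s/c}\Big|^{1/2}=\exp\Big(-\frac12\int_c^d\Big(\frac1t+\frac1{s-t}\Big)dt\Big).$$

Hence, for $s$ to the right of $X$,

$$|\Phi(s)|=w(a)\exp\Big(-\frac12\int_X\frac{dt}{s-t}\Big)\frac{\sqrt{a\beta}}{\sqrt{|(s-a)(s-\beta)|}}. \tag{5.7}$$

The exponential is at most 1. It is at least $1/\sqrt2$ if $s>\beta$ and $X\subset(0,\beta/2]$. With (4.1) this proves the estimates for $R$.

For the remaining estimates we may assume $\sigma<a$. Put $H=G^-\cap(\sigma,a)$. Then, apart from finitely many points,

$$2\xi=1_{X\cap(0,\sigma)}+1_{(\sigma,\infty)}-1_H+1_{(\beta,\infty)}.$$

For $s\in H$ the first term contributes to $|\Phi(s)|$ a factor between $w(\sigma)\sqrt{1-\sigma/s}$ and $w(\sigma)$. The other terms contribute $(s/\sigma-1)^{-1/2}$, $|\Theta(s)|$ and $(1-s/\beta)^{-1/2}$. Therefore

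$$1\le\frac{|\Phi(s)|}{w(\sigma)\sqrt{\sigma/s}\;|\Theta(s)|}\le\big[(1-\sigma/s)(1-s/\beta)\big]^{-1/2}. \tag{5.8}$$

On $H$ we also have $w(s)=w(\sigma)\sqrt{\sigma/s}\,e^{h(s)}$. So Property 5.3 gives (5.5).

For (5.6), apply the same argument with $\sigma/2$ in place of $\sigma$. The right-hand side of (5.8) is then at most 2 for $\sigma<s<\beta/2$. □

### 5.3. Proof of Theorem 5.2

Given numbers $u_j\in[1,\rho_j]$, put

$$w_1=1,\qquad w_{j+1}=w_j/u_j,\qquad \Sigma_J=\sum_{j<J}j\,w_{j+1}\log(\rho_j/u_j).$$

Multiplying (5.1) by $w_{j+1}$ and summing, we get

$$w_JM_J\le M_1+\Sigma_J, \tag{5.9}$$

with equality if the $u_j$ are the minimizers in (5.1).

*(a) The lower bound.* As $k_\varepsilon\ge1$, we may assume $K\ge2$. Let $J=K-1$, so that $J\gamma(c_J)<M_J$. Consider an integer $k$ with $1\le k\le\frac23J$.

Replace every $\beta_j$ by $\beta_J$. Since $k+1\le J$, this does not enlarge $T_k$, and so it does not decrease $D_k$. Take the optimal pattern for the new bounds from the proof of Theorem 3.2.

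Type (b) now occurs only for $j=k+1$, so $G^+=(\beta_J,\infty)$. By the description of type (a), $G^-$ consists of $(0,\alpha_1)$ and of intervals $(u_j^2\alpha_j,\alpha_{j+1})$, $j<J$. Here $1\le u_j\le\rho_j$, and some of the intervals may be empty. On the $j$-th interval, $N^-=j$ and $w=w_{j+1}$.

Apply Property 5.4 with $a=\alpha_J$, and sum (5.5) over $\sigma=\alpha_1,\alpha_2,\dots$. This gives

$$\int_{G^-}N^-|\Phi|\,\frac{ds}s\ge\frac13\int_{G^-}N^-w\,\frac{ds}s=\frac23\Sigma_J.$$

Hence, by (5.9),

$$D_k\le k\gamma(c_J)w_J-\tfrac23\Sigma_J\le\tfrac23(w_JM_J-\Sigma_J)<M_1.$$

Thus $k_\varepsilon>\frac23(K-1)$. Since $k_\varepsilon$ is an integer, $k_\varepsilon\ge(2K-1)/3\ge K/2$.

*(b) The upper bound.* Let the $u_j$ be the minimizers in (5.1). Write $\beta=\beta_K$ and $\gamma=\gamma(c_K)$. Put

$$X=\bigcup_{j<K}\big(\tfrac12\alpha_j,\ \tfrac12u_j^2\alpha_j\big),\qquad a=\begin{cases}\alpha_K/2&\text{if }c_K\ge2,\\ \alpha_K&\text{if }c_K<2.\end{cases}$$

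Take the pattern with $S=X\cup(a,\beta)$ and $G^+=(\beta,\infty)$, merging intervals that touch. Then $w(a)=w_K$ and $X\subset(0,\beta/2]$. Moreover $N^+<K$ on $G^+$, and $N^-<K$ on $G^-$.

For $c\ge2$ we have $\gamma(2c)\ge\sqrt{2/c}\ge\gamma(c)/2$. So Property 5.4 gives $R\ge w_K\gamma/3$ in both cases.

Now sum (5.6) over $\sigma=\alpha_1,\dots,\alpha_{K-1}$. The gap $(\frac12u_j^2\alpha_j,\frac12\alpha_{j+1})$ is counted $j$ times on the right, and $w=w_{j+1}$ there. These gaps contribute $2\pi\Sigma_K$ in total. If $c_K\ge2$, this bounds the whole second integral in (3.1).

If $c_K<2$, there are two further contributions for each $\sigma$. The gap $(a/2,a)$ adds at most $\pi w_K\log2$ to the right-hand side of (5.6). The range $\beta/2<s<a$, which (5.6) omits, adds at most $2w_K\gamma$, by (5.7) and (4.1). Since now $\gamma>\gamma(2)>1.76$, their sum is less than $3.3\,w_K\gamma$.

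In both cases, therefore,

$$B_{30K}(\xi)\ge\Big(\frac{29}3-3.3\Big)Kw_K\gamma-2\pi\Sigma_K\ge2\pi(w_KM_K-\Sigma_K)=2\pi M_1.$$

By Theorem 3.2, $D_{30K}\ge M_1$. □

## 6. Examples

Below, $\asymp$ denotes equality up to absolute constant factors.

### 6.1. Linearly Growing Eigenvalues

Let $A$ have eigenvalues $\lambda_1\le\dots\le\lambda_m$ with $\lambda_j\ge j\lambda_m/\kappa$. This is the growth typical of two-dimensional elliptic problems.

Use the Note in 3.1 with $S=[u^2\lambda_m,\lambda_m]$, where $0<u<1$. Since $N^-(s)\le\kappa s/\lambda_m$, formula (4.1) gives $B_k\ge(k-\kappa u)\gamma(u^{-2})$, and $\gamma(u^{-2})\ge2u$. For $1\le k<m$ we may choose $u=k/(2\kappa)$, because $m\le\kappa$. Then

$$\|x-x_k\|_A\le\frac{\|x-x_0\|_A}{\cosh\big(k^2/(2\kappa)\big)}.$$

No regularity of the spectrum is needed.

### 6.2. A Given Number of Small Eigenvalues

Let $l\ge1$, $\rho\ge1$ and $c\ge4$. Take $\alpha_j=1$ for $j\le l$, $\alpha_j=\rho^2$ for $j>l$, and $\beta_j=c\rho^2$. Write $M=M_1$, and assume $M\ge1$. Then $M_j=M$ for $j\le l$, while for $j>l$

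$$M_j=\begin{cases}\rho M&\text{if }\rho M\le l,\\ l+l\log(\rho M/l)&\text{if }M\le l\le\rho M,\\ M+l\log\rho&\text{if }l\le M.\end{cases}$$

Since $\gamma(c)\asymp c^{-1/2}$ for $c\ge4$, Theorem 5.2 yields

$$k_\varepsilon\asymp\sqrt c\,\Big(M+l\log\big(1+\rho M/l\big)\Big). \tag{6.1}$$

This interpolates between the Chebyshev count $\rho\sqrt c\,M$ and the count $\sqrt c\,(M+l\log\rho)$ obtained by removing the $l$ eigenvalues.

### 6.3. One Interval Is Not Enough

In 6.2 take $c=4$, $M=1$ and $l=\lceil\rho/\log\rho\rceil$, with $\rho$ large. By (6.1),

$$k_\varepsilon\asymp\rho\,\frac{\log\log\rho}{\log\rho}.$$

Now consider any pattern with $S=[\alpha,\beta]$. Unless $B_k=-\infty$, we have $\alpha\le\rho^2$ and $\beta\ge4\rho^2$. Since $|\Phi|\ge1$ on $(0,\alpha)$,

$$B_k\le1.1\,k\sqrt\alpha/\rho-l\max(0,\log\alpha).$$

For $1\le\alpha\le\rho^2$ we have $1+l\log\alpha\ge\sqrt\alpha$. Indeed, the difference is concave in $\log\alpha$ and non-negative at both ends. Thus $B_k\ge1$ requires $k\ge\rho/1.1$, whatever interval is chosen.

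The best bound of the form (4.2) therefore overestimates the worst-case number of steps by a factor of order at least $\log\rho/\log\log\rho$. Patterns with several intervals are needed to obtain even the right order of magnitude.
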